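\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,times}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Efficient estimation with exponentially small bias in a general multivariate elliptical model with unknown generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bias reduction in the general multivariate elliptical regression model, whose location vector and scale matrix may share parameters. The correction of Melo, Ferrari and Patriota requires a known density generator and removes the bias term of order $n^{-1}$. We construct an estimator that does not require the generator and has bias $O(e^{-cn})$ when the parameterization is analytic. The bound is uniform over a class of generators subject to no moment or smoothness condition. With $s$ derivatives in place of analyticity, the bound is $n^{-s/2+o(1)}$. The same estimator is semiparametrically efficient at every generator in the class that is positive and has finite Fisher information. Exponential decay is the best possible order: for regression coefficients, and for all parameters of univariate models, every estimator has worst-case bias at least exponentially small in $n$.
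\end{abstract}

\section{Introduction}

In regular models the maximum likelihood estimator (MLE) has bias of order $n^{-1}$. The leading term can be subtracted, as in Cox and Snell (1968), or cancelled by adjusting the score, as in Firth (1993). Both methods use moments computed under the assumed distribution, and both leave the later terms of the bias in place.

Melo, Ferrari and Patriota (2018, Theorem 3.1) expressed the leading term in weighted least-squares form for the general elliptical model of Lemonte and Patriota (2011), extending the normal-theory formula of Patriota and Lemonte (2009). The resulting estimators have bias formally of order $n^{-2}$. Their formula contains four radial moments of the density generator, which must be completely known. Vasconcellos and da Silva (2005) allow unknown degrees of freedom in Student $t$ regression. Kosmidis and Lunardon (2024) need no distributional specification, and reduce the bias of a given $M$-estimator to $O(n^{-3/2})$ while keeping its asymptotic variance.

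Higher-order corrections are available in other settings. Iterated bootstrap methods are studied by Hall and Martin (1988) and, for parametric models, by Guerrier et al.\ (2020) and Koltchinskii (2022). Koltchinskii and Li (2023) estimate the terms of a Taylor expansion from independent blocks of data. Chang and Kuchibhotla (2026) treat smooth functionals of the mean of identically distributed observations, and let the order of the correction grow like $\log n$. Bonhomme et al.\ (2026) use independent copies of the data to construct moment functions that are orthogonal to any prescribed order.

A separate literature concerns efficiency when the error law is unknown. It includes Stone (1975), Bickel (1982) and Newey (1988), and, for elliptical shape matrices, Hallin, Oja and Paindaveine (2006) and Fortunati, Delmas and Ollila (2025). These are first-order results. An estimator that is efficient in this sense is only guaranteed to be centred to within $o(n^{-1/2})$.

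Our aim is to remove both restrictions of the second-order theory, the known generator and the truncation of the bias expansion, without losing efficiency. For analytic models with fixed covariates we obtain one estimator that adapts to the generator and has exponentially small bias. We also show that this order cannot be improved. We know of no earlier result that combines adaptation to an unknown generator with such control of the bias. The model covers heteroscedastic nonlinear regression, mixed-effects models and errors-in-variables models.

Section 2 develops a general correction that does not need identically distributed observations. Section 3 contains the model, the estimator and the theorems. Section 4 checks the assumptions in particular models, and Section 5 discusses what remains open. All proofs are in the Appendix.

\section{Bias correction by division}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_\infty$ for the maximum norm. Fix $r\in(0,1]$. For a real power series $F(z)=\sum_{\mathbf k}F_{\mathbf k}z^{\mathbf k}$ in $p$ variables, put
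\[
\|F\|_r=\sum_{\mathbf k}|F_{\mathbf k}|r^{|\mathbf k|},\qquad S_jF(z)=\int_0^1(\partial_jF)(yz)\,dy ,
\]
where $|\mathbf k|$ is the total degree. The norm is submultiplicative. Checking on monomials gives
\begin{equation}\label{div}
F=F(0)+\sum_{j=1}^p z_jS_jF,\qquad \sum_{j=1}^p\|S_jF\|_r\le \|F\|_r/r .
\end{equation}

Suppose that we wish to evaluate $F$ at an unknown point $\zeta$ with $|\zeta|_\infty\le r$. Suppose also that we have vectors of random series $R_1,\dots,R_m$ for which $R_k(\zeta)$ is centred at $\zeta$. We replace $z_j$ in (\ref{div}) by $R_{kj}$ and iterate:
\begin{equation}\label{rec}
F_0=F,\qquad F_k=\sum_{j=1}^pR_{kj}\,S_jF_{k-1},\qquad \cE F=\sum_{k=0}^{m-1}F_k(0).
\end{equation}
The statistic $\cE F$ depends only on Taylor coefficients of degree less than $m$. Let $\eta_k=\zeta-R_k(\zeta)$ and $\rho_k=\max_j\|R_{kj}\|_r/r$. By (\ref{div}),
\begin{equation}\label{ident}
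F(\zeta)-\cE F=F_m(\zeta)+\sum_{k=1}^m\sum_{j=1}^p\eta_{kj}\,S_jF_{k-1}(\zeta),\qquad \|F_k\|_r\le\rho_k\|F_{k-1}\|_r .
\end{equation}
Thus the error is a martingale plus a geometrically small term. The $R_k$ need not have a common mean function.

\head{Proposition 2.1.} {\it Let $F$ and $\zeta$ be nonrandom and let $(R_k)$ be adapted to a filtration $(\cF_k)$. Assume that, for $1\le k\le m$,
\[
E(\rho_k^2\mid\cF_{k-1})\le\tfrac1{16},\qquad |E(\eta_k\mid\cF_{k-1})|\le\beta,\qquad E(|\eta_k|^2\mid\cF_{k-1})\le2^k\sigma^2 .
\]
Then, with $C$ depending only on $p$ and $r$,}
\begin{align*}
|E(\cE F)-F(\zeta)|&\le C(\beta+4^{-m})\|F\|_r,\\
\{E|\cE F-F(\zeta)|^2\}^{1/2}&\le C\sigma\{|\nabla F(0)|+(\sigma+|\zeta|)\|F\|_r\}+C(\beta+4^{-m})\|F\|_r .
\end{align*}

The recursion (\ref{rec}) is a random version of the contraction proof of Weierstrass division (Grauert and Remmert, 1971). The $S_j$ are the classical operators for Gleason's problem (Rudin, 1980). Using a fresh block of data for each factor is the idea of Koltchinskii and Li (2023).

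\section{Model and main results}

We observe
\begin{equation}\label{model}
Y_i=\mu_i(\theta)+\Sigma_i(\theta)^{1/2}\varepsilon_i,\qquad i=1,\dots,n .
\end{equation}
The $\varepsilon_i$ are independent, and $\varepsilon_i$ has density $g_{q_i}(|e|^2)$ on $\mathbb R^{q_i}$, where $q_i\le\bar q$. Nonrandom covariates are absorbed in the known functions $\mu_i$ and $\Sigma_i$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior. The generator $g=(g_1,\dots,g_{\bar q})$ is unknown, and no relation among its components is assumed. Write $u=|\varepsilon|^2$. For $0<\delta<1$, let
\[
\cG_\delta=\{g:\ P_{g_q}(\delta\le u\le1/\delta)\ge\delta\ \text{ for } q=1,\dots,\bar q\}.
\]
Every generator belongs to $\cG_\delta$ for small $\delta$.

We use the following conditions, with $L$, $s$ and $\kappa>0$ independent of $i$ and $n$.
\begin{itemize}
\item[(A1)] The eigenvalues of $\Sigma_i(t)$ lie in $[1/L,L]$ for $t\in\Theta$.
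\item[(A2)] Either $s\ge2$ is an integer and $\mu_i,\Sigma_i$ have continuous derivatives of orders $0,\dots,s$ bounded by $L$ on $\Theta$; or $s=\infty$ and they extend holomorphically, bounded by $L$, to the complex $1/L$-neighbourhood of $\Theta$.
\item[(A3)] For all $t,t'\in\Theta$ and all $\phi_1,\dots,\phi_{\bar q}>0$,
\[
\frac1n\sum_{i=1}^n\bigl\{|\mu_i(t')-\mu_i(t)|^2+|\Sigma_i(t')-\phi_{q_i}\Sigma_i(t)|^2\bigr\}\ge\kappa|t'-t|^2 .
\]
\end{itemize}
Condition (A3) is a quantitative form of identifiability. The factors $\phi_q$ appear because an overall scale can be absorbed in an unknown $g_q$. Overall scale parameters are treated in Corollary 3.1.

Put $\Lambda_i=\Sigma_i^{-1/2}$, $b_{ij}=\Lambda_i\,\partial_j\mu_i$ and $V_{ij}=\Lambda_i(\partial_j\Sigma_i)\Lambda_i$. For symmetric $q_i\times q_i$ matrices $W_i$ and an index set $I\ni i$, let $W_i^I=W_i-\tau\,\Id$, where $\tau$ is the average of $\tr W_l/q_l$ over those $l\in I$ with $q_l=q_i$. We write $\widetilde W_i$ when $I=\{1,\dots,n\}$. The traces of the $W_i^I$ sum to zero within each dimension.

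Call $g$ \emph{regular} if each $g_q$ is positive and locally absolutely continuous on $(0,\infty)$ and $v_q=-2g_q'/g_q$ satisfies $E\{v_q(u)^2u(1+u)\}<\infty$. This is finiteness of the Fisher information for location and scale. For regular $g$, define $U_*=\sum_iU_{*i}$ and $K_*=\mathrm{Cov}(U_*)$, where
\begin{equation}\label{score}
U_{*ij}=v_{q_i}(u_i)\bigl\{b_{ij}^\top\varepsilon_i+\tfrac12\varepsilon_i^\top\widetilde V_{ij}\varepsilon_i\bigr\}-\tfrac12\tr\widetilde V_{ij}
\end{equation}
and $b_{ij},V_{ij}$ are evaluated at $\theta$. The ordinary score $U(\theta)$, with information $K(\theta)$, is obtained by using $V_{ij}$ in place of $\widetilde V_{ij}$.

Consider the parametric submodel in which $g$ is known and $\Sigma_i$ is multiplied by an unknown factor $\phi_{q_i}$. The vector $U_*$ differs from $U(\theta)$ by a linear combination of the scores $\frac12\sum_{q_i=q}\{v_q(u_i)u_i-q\}$ for the $\log\phi_q$, and it is uncorrelated with them because the traces sum to zero. It is therefore the efficient score of the submodel, and an estimator with expansion $K_*^{-1}U_*$ is semiparametrically efficient. See Hallin, Oja and Paindaveine (2006) and Fortunati, Delmas and Ollila (2025) for this description of the bound.

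The estimator uses the bounded transformations
\[
w(e)=(1+e^\top e)^{-1},\qquad x(e)=w(e)^{1/2}e
\]
and tuning constants $\gamma,a_0,\alpha,N$. Order the indices uniformly at random, independently of the data. Let $I_0$ contain the first $\lfloor n/4\rfloor$ indices, $I_2$ the last $\lfloor n/2\rfloor$, and $I_1$ the rest. Minimizers are selected by a fixed measurable rule.

\head{Step 1: a preliminary estimate.} Let $\Theta_n\subset\Theta$ be a $1/n$-net with $O(n^p)$ points. For $t\ne t'$, put
\[
d_i=\Lambda_i(t)\{\mu_i(t')-\mu_i(t)\},\quad H_i=\log\{\Lambda_i(t)\Sigma_i(t')\Lambda_i(t)\},\quad x_i=x\bigl(\Lambda_i(t)\{Y_i-\mu_i(t)\}\bigr),
\]
\[
Q(t,t')=\frac1{|I_0|}\sum_{i\in I_0}\frac{\gamma\,d_i^\top x_i+x_i^\top\widetilde H_ix_i}{|t-t'|}.
\]
Let $t_0\in\Theta_n$ minimize $\max_{t'\in\Theta_n\setminus\{t\}}Q(t,t')$. Let $\mu_i^\circ(z)$ and $\Lambda_i^\circ(z)$ be the Taylor polynomials of degree $s-1$ of $\mu_i(t_0+z)$ and $\Lambda_i(t_0+z)$, or their Taylor series if $s=\infty$. Put $e_i(z)=\Lambda_i^\circ(z)\{Y_i-\mu_i^\circ(z)\}$.

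\head{Step 2: radial weights.} Let $J=\lfloor\sqrt{\log n}\rfloor$, and let $\cP_n$ be the set of polynomials of degree at most $J$ with coefficients in $[-J,J]$. With $w_i=w(e_i(0))$, let $\widehat P_q\in\cP_n$ minimize
\[
\Gamma_q(P)=\frac1{|I_0|}\sum_{i\in I_0,\ q_i=q}\bigl\{(1-w_i)P(w_i)^2-2qP(w_i)+4w_i(1-w_i)P'(w_i)\bigr\}.
\]
Put $\widehat v_q(u)=w\widehat P_q(w)$, where $w=1/(1+u)$.

\head{Step 3: estimating functions.} For weights $f_1,f_2$, which may depend on $q_i$, consider the vector with $j$th component
\begin{equation}\label{psi}
\frac1{|I|}\sum_{i\in I}\bigl\{f_1(e_i^\top e_i)\,b_{ij}^\top e_i+\tfrac12f_2(e_i^\top e_i)\,e_i^\top V^I_{ij}e_i\bigr\},\qquad e_i=e_i(z),
\end{equation}
where $b_{ij}$ and $V_{ij}$ are evaluated at $t_0$. Call it $\Psi_I(z)$ when $(f_1,f_2)=(w^{1/2},w)$, and $\Psi_I^*(z)$ when $f_1=f_2=\widehat v_{q_i}$. Set
\[
A=\{-\nabla\Psi_{I_0}(0)\}^{-1},\qquad A^*=\{-\nabla\Psi^*_{I_0}(0)\}^{-1}.
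\]
Each matrix is replaced by zero if it does not exist or if its norm exceeds $a_0$ or $J$, respectively.

\head{Step 4: correction.} Let $m=\lfloor\alpha n/N\rfloor$. Take consecutive blocks $B_1,\dots,B_m$ from $I_1$, of sizes $n_k=N+\lfloor\alpha n2^{-k}\rfloor$. Apply (\ref{rec}) coordinatewise with
\[
R_k(z)=z+A\Psi_{B_k}(z),\qquad F(z)=t_0+z+A^*\Psi^*_{I_2}(z),
\]
and set $T=\cE F$. Let $T'$ be computed in the same way from the reversed ordering. The estimator is
\[
\widetilde\theta=(T+T')/2 .
\]

Step 1 is a test-based estimator in the spirit of Birg\'e (2006). Step 2 combines the integration-by-parts criterion of D.~D. Cox (1985) with a series of bounded functions, as in Newey (1988). Exchanging the two halves of the sample follows Schick (1986).

\head{Theorem 3.1.} {\it Assume (A1)--(A3) and fix $\delta\in(0,1)$. The tuning constants can be chosen, depending only on $\Theta,\bar q,L,s,\kappa$ and $\delta$, so that the following hold as $n\to\infty$.

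(i) There are $c,C>0$ such that
\[
\sup_{\theta\in\Theta,\ g\in\cG_\delta}|E_{\theta,g}\widetilde\theta-\theta|\le
\begin{cases}Ce^{-cn},&s=\infty,\\ n^{-s/2+o(1)},&s<\infty.\end{cases}
\]
Moreover, $E_{\theta,g}|\widetilde\theta-\theta|^2\le n^{-1+o(1)}$ uniformly over the same set.

(ii) For every $\theta\in\Theta$ and every regular $g\in\cG_\delta$, the eigenvalues of $K_*/n$ are bounded away from $0$ and $\infty$, and
\[
n\,E_{\theta,g}|\widetilde\theta-\theta-K_*^{-1}U_*|^2\to0 .
\]
In particular, $K_*^{1/2}(\widetilde\theta-\theta)$ converges to $N_p(0,\Id)$ in distribution, and its second moments converge.}

\medskip
Expectations include the random ordering. By Jensen's inequality, the nonrandomized estimator obtained by averaging over all orderings has the same properties. The bias is $o(n^{-1})$ when $s\ge3$ and $o(n^{-2})$ when $s\ge5$, however rough or heavy-tailed $g$ may be. If $\widehat\theta$ is any integrable estimator, such as an MLE under a wrong generator, then $\widehat\theta-\widetilde\theta$ estimates its entire bias with the accuracy stated in (i).

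The next result shows that exponential order is optimal. It does not use (A1)--(A3). The bias of a non-integrable estimator is taken to be infinite.

\head{Theorem 3.2.} {\it Let $\theta,\theta'\in\Theta$ be such that, for each $i$, $\Sigma_i(\theta')$ is a positive multiple of $\Sigma_i(\theta)$. Fix a generator $g^0$ and $a\in(0,1)$, and let $\mathcal N=\{(1-a)g^0+ag:\ g\text{ a generator}\}$. For every $n$, every $j$ and every real-valued estimator $T$,
\[
\max_{t\in\{\theta,\theta'\}}\ \sup_{g\in\mathcal N}|E_{t,g}T-t_j|\ \ge\ \frac{|\theta_j-\theta_j'|}2\left(\frac{1-\sqrt{1-a}}{1+\sqrt{1-a}}\right)^n .
\]
In particular, the worst-case bias over $\cG_\delta$ is at least $\frac12|\theta_j-\theta'_j|\{(1-\sqrt\delta)/(1+\sqrt\delta)\}^n$.}

\medskip
The hypothesis holds with $\theta_j\ne\theta'_j$ for any parameter that does not enter the scale matrices, and for every parameter if $q_i\equiv1$. For such parameters in an analytic model satisfying (A1)--(A3), the smallest worst-case bias over $\cG_\delta$ lies between $e^{-Cn}$ and $e^{-cn}$ for large $n$. Exact unbiasedness is impossible even in linear regression with a generator arbitrarily close to the normal one in total variation. Least squares is no exception, since it fails to be integrable under heavy tails.

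An overall scale becomes identifiable once the generator is normalized. The following corollary covers this case and the case of a known generator, which is the setting of Melo, Ferrari and Patriota.

\head{Corollary 3.1.} {\it Assume (A1) and (A2), and assume (A3) only for $\phi_1=\dots=\phi_{\bar q}=1$.

(a) If the numbers $\bar w_q=E_{g_q}(1+u)^{-1}$ are known, there is an estimator that satisfies Theorem 3.1(i) over all generators in $\cG_\delta$ with these values.

(b) If $g$ is known and regular, there is an estimator that satisfies Theorem 3.1(i) at $g$, uniformly in $\theta$, and satisfies Theorem 3.1(ii) with $U(\theta)$ and $K(\theta)$ in place of $U_*$ and $K_*$.}

\section{Special models}

In the examples we assume that the covariates range over a compact set, that the regression functions are jointly analytic in the covariates and the parameter, and that (A1) holds. Then (A2) holds with $s=\infty$, and only (A3) needs discussion.

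\subsection{Heteroscedastic nonlinear and log-symmetric models}

Let $q_i=1$, $\mu_i=\mu_i(\theta^{(1)})$ and $\Sigma_i=\exp(\omega_i^\top\theta^{(2)})$, with the intercept of the log-scale absorbed in $g$. Suppose that
\begin{equation}\label{loc}
n^{-1}\sum_i|\mu_i(t)-\mu_i(t')|^2\ge c|t-t'|^2
\end{equation}
for all values $t,t'$ of $\theta^{(1)}$. Suppose also that the empirical covariance matrix of the $\omega_i$ has eigenvalues bounded away from zero. Then (A3) holds. Both theorems apply to every coordinate, so each is estimated efficiently and with bias of optimal order under an unknown symmetric error density. Taking logarithms of the responses gives the same conclusion for log-symmetric regression.

\subsection{Nonlinear mixed-effects model}

With a random intercept, $\Sigma_i=\Id+\theta^{(2)}\mathbf 1\mathbf 1^\top$, where $\theta^{(2)}$ is the variance ratio and the cluster sizes satisfy $2\le q_i\le\bar q$. The ratio of the extreme eigenvalues, $1+q_i\theta^{(2)}$, is unaffected by a scale factor. Hence (\ref{loc}) implies (A3). Theorem 3.1 covers the fixed effects and the variance ratio, and Theorem 3.2 applies to the fixed effects.

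\subsection{Errors-in-variables model}

Here $\Sigma_i=\Omega(\theta)+\tau_i$, where the $\tau_i$ are known bounded measurement-error matrices and
\[
\mu=\begin{pmatrix}\beta_0+\beta_1\mu_x\\ \mu_x\end{pmatrix},\qquad
\Omega=\begin{pmatrix}\beta_1\Sigma_x\beta_1^\top+\Sigma_e&\beta_1\Sigma_x\\ \Sigma_x\beta_1^\top&\Sigma_x\end{pmatrix}.
\]
If $\Sigma_x$ is uniformly positive definite, $\theta$ is a Lipschitz function of $(\mu,\Omega)$. With $\bar\tau$ the average of the $\tau_i$,
\[
\frac1n\sum_i|\Sigma_i(t')-\phi\Sigma_i(t)|^2=|\Omega(t')-\phi\Omega(t)+(1-\phi)\bar\tau|^2+\frac{(1-\phi)^2}n\sum_i|\tau_i-\bar\tau|^2 .
\]
Thus (A3) holds whenever $n^{-1}\sum_i|\tau_i-\bar\tau|^2$ is bounded away from zero. Theorem 3.1 then covers all parameters, including the slopes and the scale matrices. Theorem 3.2 applies to $\beta_0$ and $\mu_x$. If the $\tau_i$ are all equal, Corollary 3.1 applies.

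\section{Concluding remarks}

In an analytic elliptical model, the bias can be made exponentially small without knowing the generator and without losing semiparametric efficiency. Conditions (A1)--(A3) are explicit uniform conditions on the model, and they take the place of the likelihood regularity conditions of the second-order theory.

The upper and lower bounds agree in order, but we have not determined the optimal exponent. Theorem 3.2 shows that it must tend to zero with $\delta$. We make no optimality claim for finite $s$. The results are asymptotic, the tuning constants have not been optimized, and we have not studied small-sample performance. Like other additive corrections, $\widetilde\theta$ may fall outside $\Theta$.

\section*{Appendix}

\head{Proof of Proposition 2.1.} By (\ref{ident}) and successive conditioning, $\|F_k\|_r$ has $L^2$ norm at most $4^{-k}\|F\|_r$. Put $W_k=\sum_j|S_jF_k(\zeta)|$, so that $W_k\le\|F_k\|_r/r$. Split each $\eta_k$ in (\ref{ident}) into its conditional mean and a martingale difference. The conditional means and $F_m(\zeta)$ together contribute at most $C(\beta+4^{-m})\|F\|_r$ in $L^2$. This proves the first bound. The martingale has variance at most $\sigma^2\sum_k2^kEW_{k-1}^2$.

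Let $D_k=\sum_j|\partial_jF_k(0)|$. Every series $G$ satisfies
\[
\sum_l|\partial_lG(0)|\le\|G\|_r/r,\qquad |G(\zeta)-G(0)|\le|\zeta|_\infty\|G\|_r/r .
\]
Since $S_jF_k(0)=\partial_jF_k(0)$, these inequalities, (\ref{div}) and the product rule give
\[
W_k\le D_k+|\zeta|\,\|F_k\|_r/r^2,\qquad D_k\le\rho_kD_{k-1}+|R_k(0)|_\infty\|F_{k-1}\|_r/r^2 .
\]
They also give $|R_k(0)|_\infty\le|\eta_k|+(1+\rho_k)|\zeta|$. Conditioning on $\cF_{k-1}$, we obtain
\[
(ED_k^2)^{1/2}\le\tfrac14(ED_{k-1}^2)^{1/2}+C2^{-3k/2}(\sigma+|\zeta|)\|F\|_r .
\]
Iterating this inequality shows that $(EW_k^2)^{1/2}\le C2^{-k}\{D_0+(\sigma+|\zeta|)\|F\|_r\}$. Summing the variances proves the second bound. \hfill$\Box$

\medskip
From now on, $c$ and $C$ are positive constants that depend only on the quantities listed in Theorem 3.1. Put
\[
\zeta=\theta-t_0,\qquad M=8^J=n^{o(1)},\qquad \beta=\begin{cases}|\zeta|^s,&s<\infty,\\0,&s=\infty.\end{cases}
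\]
We use the following consequence of Hoeffding (1963). If $\xi_1,\dots,\xi_n$ are independent with $|\xi_i|\le1$, and $I$ is an independent uniformly random subset of given size, then
\begin{equation}\label{hoef}
P\Bigl(\Bigl||I|^{-1}\sum_{i\in I}\xi_i-n^{-1}\sum_{i=1}^nE\xi_i\Bigr|>h\Bigr)\le4e^{-|I|h^2/8}.
\end{equation}
To see this, apply his inequality for independent variables given $I$, and then his inequality for sampling without replacement to the numbers $E\xi_i$.

Let $\bar\Psi_I$ and $\bar\Psi_I^*$ denote (\ref{psi}) with $\varepsilon_i$ in place of $e_i(z)$. Let $G_i$ and $G_i^*$ denote the Jacobians at $z=0$ of the $i$th summands of $\Psi_I$ and $\Psi_I^*$, after $t_0$ is replaced by $\theta$ and $V^I_{ij}$ by $\widetilde V_{ij}$. For fixed weights, these are functions of $\varepsilon_i$ alone. Finally, put
\[
\chi_I=\max_{q,j}\Bigl||I|^{-1}\sum_{i\in I,\ q_i=q}\tr\widetilde V_{ij}(\theta)\Bigr| .
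\]

\head{Lemma A.1.} {\it There is $r_0>0$ such that, for all $I$ and all values of the data:

(a) $\Psi_I$ is holomorphic and bounded by $C$ on the complex polydisc $|z|_\infty\le r_0$;

(b) $|\Psi_I(0)-\bar\Psi_I|\le C|\zeta|$, and $|\Psi_I(\zeta)-\bar\Psi_I|\le C\beta$ if $|\zeta|_\infty\le r_0$;

(c) $|G_i|\le C$ and $\bigl|\nabla\Psi_I(0)-|I|^{-1}\sum_{i\in I}G_i\bigr|\le C(|\zeta|+\chi_I)$.

\noindent The same statements hold for $\Psi^*_I$, for any polynomials in $\cP_n$, with $CM/J$ in place of $C$.}

\head{Proof.} We lift the residuals to a sphere, a device used for the multivariate $t$ model by Kent and Tyler (1991). Let $X(e)=(w(e)^{1/2},x(e)^\top)^\top$, and let $y_i$ be the unit vector in the direction of $(1,Y_i^\top)^\top$. Then
\[
X\bigl(\Lambda_i(t)\{Y_i-\mu_i(t)\}\bigr)=\frac{O_i(t)y_i}{\{y_i^\top O_i(t)^\top O_i(t)y_i\}^{1/2}},\qquad
O_i=\begin{pmatrix}1&0\\-\Lambda_i\mu_i&\Lambda_i\end{pmatrix}.
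\]
The map $\Sigma\mapsto\Sigma^{-1/2}$ is analytic near positive definite matrices. Hence $\Lambda_i$ satisfies (A2), with a possibly larger constant. The matrices $O_i$ and $O_i^{-1}$ are uniformly bounded. It follows that the displayed function has first and second $t$-derivatives bounded uniformly in $Y_i$.

The same formula gives $X(e_i(z))$ when $O_i(t)$ is replaced by the matrix $O_i^\circ(z)$ formed from $\Lambda_i^\circ$ and $\mu_i^\circ$. We have $|O_i^\circ(z)-O_i(t_0)|\le C|z|$. So, for small $r_0$, the function $X(e_i(z))$ is holomorphic on the polydisc and has norm at most $2$ there. Taylor's theorem gives $|O_i^\circ(\zeta)-O_i(\theta)|\le C\beta$, and therefore $|X(e_i(\zeta))-X(\varepsilon_i)|\le C\beta$.

The summands of $\Psi_I$ and $\Psi_I^*$ are, respectively,
\[
b^\top x+\tfrac12x^\top Vx\qquad\text{and}\qquad P(w)\bigl(w^{1/2}b^\top x+\tfrac12x^\top Vx\bigr).
\]
Both are polynomials in $X$. On $|X|\le2$, the first and its first two derivatives are bounded by $C$, and the second and its first two derivatives by $CJ^44^J\le CM/J$. This proves (a) and (b). For (c), use in addition that $b_{ij}$ and $V_{ij}$ are Lipschitz, and that
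\begin{equation}\label{centre}
|I|^{-1}\sum_{i\in I}|V^I_{ij}(t_0)-\widetilde V_{ij}(\theta)|\le C(|\zeta|+\chi_I).
\end{equation}
Indeed, $V^I_{ij}(\theta)-\widetilde V_{ij}(\theta)$ is $-\Id$ times the average of $\tr\widetilde V_{lj}(\theta)/q_l$ over those $l\in I$ with $q_l=q_i$. \hfill$\Box$

\head{Lemma A.2.} {\it Regard $I$, $t_0$ and the weights as fixed.

(a) For every $g$, $E\bar\Psi_I=E\bar\Psi_I^*=0$.

(b) The matrices $\cK=-n^{-1}\sum_iEG_i$ and $\cK^*=-n^{-1}\sum_iEG_i^*$ have $(j,l)$ entries
\begin{equation}\label{jac}
\frac1n\sum_{i=1}^n\Bigl\{\lambda_1b_{ij}^\top b_{il}+\lambda_2\tr(V^0_{ij}V^0_{il})+\frac{\lambda_3}{q_i}\tr\widetilde V_{ij}\,\tr\widetilde V_{il}\Bigr\}.
\end{equation}
Here $V^0$ is the traceless part of $V$ and, with $q=q_i$ and the corresponding weights,
\[
\lambda_1=E\Bigl(f_1+\frac{2uf_1'}q\Bigr),\quad \lambda_2=\frac1{2q}E\Bigl(uf_2+\frac{2u^2f_2'}{q+2}\Bigr),\quad \lambda_3=\frac1{2q}E(uf_2+u^2f_2').
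\]
The eigenvalues of $\cK$ lie in $[c,C]$ for all $\theta\in\Theta$ and $g\in\cG_\delta$.

(c) Let $g$ be regular. Put $\|f\|_{g_q}^2=E\{f(u)^2u(1+u)\}$, $\pi_q=\#\{i:q_i=q\}/n$ and $\Delta^2=\sum_q\pi_q\|\widehat v_q-v_q\|_{g_q}^2$. There are $c_g,C_g>0$ such that $\bar K=K_*/n$ has eigenvalues in $[c_g,C_g]$ and $|\cK^*-\bar K|\le C_g\Delta$. Moreover, if $\varphi(u)$ is a polynomial in $w=1/(1+u)$, then}
\begin{equation}\label{parts}
E\{v_q(u)u\varphi(u)\}=E\{q\varphi(u)+2u\varphi'(u)\}.
\end{equation}

\head{Proof.} By spherical symmetry, odd terms have mean zero. For symmetric $V$ and $W$,
\begin{align*}
E\{f(u)\varepsilon\varepsilon^\top\}&=E(uf)\,\Id/q,\\
E\{f(u)\,\varepsilon^\top V\varepsilon\,\varepsilon^\top W\varepsilon\}&=E(u^2f)\,\frac{2\tr(VW)+\tr V\,\tr W}{q(q+2)} .
\end{align*}
Part (a) follows because the traces of the $V^I_{ij}$ sum to zero in each dimension.

At $\theta$, the derivative of the $i$th residual in direction $l$ is $-b_{il}+\Xi\varepsilon_i$, where $\Xi=(\partial_l\Lambda_i)\Lambda_i^{-1}$ satisfies $\Xi+\Xi^\top=-V_{il}$. The chain rule and the two moment formulas give the summands of (\ref{jac}), with $\tr V_{il}$ in place of $\tr\widetilde V_{il}$. The difference cancels on summing within each dimension.

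Let $t$ be an interior point of $\Theta$ and $\ell$ a unit vector. In (A3), take $t'=t+y\ell$ and $\phi_q=1+y\tau_q$, where $\tau_q$ is the centring constant of $\sum_j\ell_jV_{ij}$. Dividing by $y^2$ and letting $y\to0$ gives
\[
\frac1n\sum_i\Bigl\{\Bigl|\sum_j\ell_jb_{ij}\Bigr|^2+\Bigl|\sum_j\ell_j\widetilde V_{ij}\Bigr|^2\Bigr\}\ge c .
\]
By continuity this holds on all of $\Theta$. Hence (\ref{jac}) has smallest eigenvalue at least $c\min(\lambda_1,\lambda_2,\lambda_3)$, the minimum being taken also over $q$. For the weights $(w^{1/2},w)$,
\[
\lambda_1\ge E(1+u)^{-3/2},\qquad \lambda_2\ge\lambda_3=\frac1{2q}E\frac u{(1+u)^2}.
\]
These are bounded below on $\cG_\delta$, and the upper bounds are immediate. This proves (b).

The density of $u$ is proportional to $u^{q/2-1}g_q(u)$. The function $u^{q/2}g_q\varphi$ has the integrable derivative
\[
\tfrac12u^{q/2-1}g_q\,(q\varphi+2u\varphi'-v_qu\varphi),
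\]
so it has limits at $0$ and $\infty$. These limits vanish because $u^{q/2-1}g_q\varphi$ is integrable. This proves (\ref{parts}). Taking $\varphi=1$ gives $E(v_qu)=q$, so $EU_{*i}=0$.

For $f=\widehat v_q$, both $f$ and $uf$ are polynomials in $w$. Applying (\ref{parts}) to them gives
\[
\lambda_1=\frac{E(fv_qu)}q,\qquad\lambda_2=\frac{E(fv_qu^2)}{2q(q+2)},\qquad\lambda_3=\frac{E\{fu(v_qu-q)\}}{4q}.
\]
The moment formulas, applied to (\ref{score}), show that $\bar K$ is (\ref{jac}) with these three expressions evaluated at $f=v_q$. The Cauchy--Schwarz inequality now gives $|\cK^*-\bar K|\le C_g\Delta$. The three coefficients of $\bar K$ are positive, since otherwise $g_q$ would be constant or proportional to $u^{-q/2}$, and neither gives a density. \hfill$\Box$

\head{Lemma A.3.} {\it For a sufficiently large constant $\gamma$, uniformly in $\theta\in\Theta$ and $g\in\cG_\delta$,
\[
P(|\zeta|>h)\le Cn^{2p}e^{-cnh^2},\qquad h>0 .
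\]
Consequently, $E|\zeta|^k\le C_k(\log n/n)^{k/2}$ for each $k\ge1$.}

\head{Proof.} The summands of $Q$ are bounded, since $|d_i|+|\widetilde H_i|\le C|t-t'|$. Let $\bar Q_\theta(t,t')$ be the average over $i=1,\dots,n$ of their expectations under $(\theta,g)$. As in Lemma A.2(a), $\bar Q_\theta(\theta,t')=0$. We claim that
\begin{equation}\label{sep}
\bar Q_\theta(t,\theta)\ge c|t-\theta| .
\end{equation}
Fix $i$, omit it from the notation, and write $\widetilde H=H-\tau_q\Id$. The argument of $x_i$ has the law of $d+Z$, where $Z=e^{H/2}\varepsilon$. The quantities $d$, $H$ and $\tau_q$ are bounded.

The Jacobian of $x(e)$ is symmetric and at least $(1+|e|^2)^{-3/2}\Id$. Also $Ex(Z)=0$ and $P(|Z|\le C)\ge\delta$. Hence
\[
d^\top Ex(d+Z)\ge c|d|^2 .
\]
The function $d\mapsto E\{x(d+Z)^\top\widetilde Hx(d+Z)\}$ is even and has bounded second derivatives. It therefore differs from its value at $d=0$ by at most $C|d|^2$.

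To bound that value, rotate so that $\widetilde H=\mathrm{diag}(h_1,\dots,h_q)$. Put
\[
p_0(y)=\Bigl(1+\sum_j\varepsilon_j^2e^{\tau_q+yh_j}\Bigr)^{-1},\qquad p_j(y)=p_0(y)\varepsilon_j^2e^{\tau_q+yh_j},\qquad \ell(y)=E\sum_jh_jp_j(y),
\]
where $\varepsilon_j$ now denotes a coordinate of $\varepsilon$. The required value is $\ell(1)$. By symmetry $\ell(0)=k_q\tr\widetilde H$, where $k_q$ is the same for all observations of dimension $q$. The derivative $\ell'(y)$ is the expected variance of the values $0,h_1,\dots,h_q$ under the probabilities $p_0,\dots,p_q$. Thus, for $0\le y\le1$,
\[
\ell'(y)\ge\sum_jh_j^2E(p_0p_j)\ge c|\widetilde H|^2 ,
\]
where the last step restricts the expectation to $\delta\le u\le1/\delta$.

Take $\gamma$ large enough to absorb the term $C|d|^2$, and sum over $i$. The traces cancel, leaving
\[
|t-\theta|\,\bar Q_\theta(t,\theta)\ge cn^{-1}\sum_i(|d_i|^2+|\widetilde H_i|^2).
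\]
Now $|\mu_i(\theta)-\mu_i(t)|\le C|d_i|$ and $|\Sigma_i(\theta)-e^{\tau_{q_i}}\Sigma_i(t)|\le C|\widetilde H_i|$. So (A3) gives (\ref{sep}).

Choose $\theta'\in\Theta_n$ with $|\theta'-\theta|\le1/n$. Generate the data at $\theta$ and at $\theta'$ from the same errors. The representation in Lemma A.1 shows that each $x_i$ changes by at most $C/n$, so $|\bar Q_\theta-\bar Q_{\theta'}|\le C/n$. Let $Z_n$ be the maximum of $|Q-\bar Q_\theta|$ over pairs of distinct net points. If $t_0\neq\theta'$, the definition of $t_0$ gives
\[
c|t_0-\theta'|-Z_n-C/n\le Q(t_0,\theta')\le\max_{t'}Q(\theta',t')\le Z_n+C/n .
\]
In all cases $|\zeta|\le C(Z_n+1/n)$. The tail bound follows from (\ref{hoef}) and a union bound, and the moment bound follows by integration. \hfill$\Box$

\head{Proof of Theorem 3.1.} Take $\gamma$ as in Lemma A.3. Take $a_0$ to be twice a uniform upper bound for $|\cK^{-1}|$, which exists by Lemma A.2(b). Let $\cH$ be the $\sigma$-field generated by the unordered sets $I_0,I_1,I_2$ and the responses in $I_0$. Let $\cF_0$ contain, in addition, the responses in $I_2$. Let $\cF_k$ contain, in addition, the blocks $B_1,\dots,B_k$ and their responses. Then $t_0$, $\widehat v$, $A$ and $A^*$ are $\cH$-measurable, and $F$ is $\cF_0$-measurable.

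\medskip\noindent{\it Choice of constants.} Let $0<h\le r\le\min(1,r_0/2)$ and $\alpha\le1/16$. Until these numbers and $N$ are fixed, $c$ and $C$ do not depend on them. Let $\cA\in\cH$ be the event on which
\[
|\zeta|\le h,\qquad|\nabla\Psi_{I_0}(0)+\cK|\le h,\qquad\Bigl||I_1|^{-1}\sum_{i\in I_1}EG_i+\cK\Bigr|\le h,\qquad\chi_{I_1}\le h .
\]
Lemmas A.1(c) and A.3 and (\ref{hoef}) give $P(\cA^c)\le Cn^{2p}e^{-cnh^2}$. On $\cA$, for small $h$, the matrix $A$ is not truncated and $|A-\cK^{-1}|\le Ch$.

By Lemma A.1(a) and Cauchy's estimates, the terms of degree at least two in $R_k$ have norm at most $Cr^2$. Hence, on $\cA$,
\[
\rho_k\le C\bigl\{|\Psi_{B_k}(0)|/r+|\nabla\Psi_{B_k}(0)+\cK|+h+r\bigr\}.
\]
Given $\cF_{k-1}$ and $B_k$, the vector $\bar\Psi_{B_k}$ is an average of bounded independent terms and has mean zero. Its conditional second moment is thus at most $C/n_k$. Also $|\Psi_{B_k}(0)|\le|\bar\Psi_{B_k}|+Ch$.

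Given $\cF_{k-1}$, the block $B_k$ is a uniformly random subset of the unused part of $I_1$. The blocks use at most $2\alpha n$ of the $|I_1|\ge n/4$ indices. Removing used indices therefore changes an average of bounded numbers over $I_1$ by at most $C\alpha$. Apply (\ref{hoef}) conditionally to the $G_i$ and to the terms of $\chi_{B_k}$, and use Lemma A.1(c). This shows that $\nabla\Psi_{B_k}(0)+\cK$ has conditional $L^2$ norm at most $C(h+\alpha+n_k^{-1/2})$. Since $n_k\ge N$,
\[
\{E(\rho_k^2\mid\cF_{k-1})\}^{1/2}\le C\{(h+N^{-1/2})/r+\alpha+r\}\quad\text{on }\cA .
\]
Choose $r$ small, then $h$ and $\alpha$ small, and then $N$ large, so that the right side is at most $1/4$.

Whether or not $\cA$ occurs, $\rho_k\le C/r$ and each coordinate of $F$ has norm at most $CM$. Hence $|T|\le CM(1+C/r)^m$ by (\ref{ident}). The exponent in the bound for $P(\cA^c)$ does not depend on $N$, while $m\le\alpha n/N$. We can therefore increase $N$ so that, for some $c'>0$ and all large $n$,
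\begin{equation}\label{bad}
E\{(1+|T-\theta|^2)1_{\cA^c}\}\le e^{-c'n}.
\end{equation}
All the constants are now fixed.

\medskip\noindent{\it Part (i).} On $\cA$, Lemma A.1(b) gives
\[
\eta_k=-A\Psi_{B_k}(\zeta)=-A\bar\Psi_{B_k}+O(\beta).
\]
Since $n_k\ge\alpha n2^{-k}$, Proposition 2.1 applies conditionally on $\cF_0$, with $C\beta$ in place of $\beta$ and with $\sigma=C(n^{-1/2}+\beta)$. On $\cA$ it yields
\begin{align}
|E(T\mid\cF_0)-F(\zeta)|&\le CM(\beta+4^{-m}),\label{b1}\\
\{E(|T-F(\zeta)|^2\mid\cF_0)\}^{1/2}&\le Cn^{-1/2}\{|\nabla F(0)|+M(n^{-1/2}+|\zeta|)\}+CM(\beta+4^{-m}).\label{b2}
\end{align}
Also on $\cA$,
\begin{equation}\label{b3}
F(\zeta)=\theta+A^*\bar\Psi^*_{I_2}+O(M\beta).
\end{equation}
By Lemma A.2(a), the term $A^*\bar\Psi^*_{I_2}$ has mean exactly zero given $\cH$. Its conditional second moment is at most $CM^2/n$. Since $\cA\in\cH$, we obtain from (\ref{bad}), (\ref{b1}) and (\ref{b3}) that
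\[
|ET-\theta|\le CM(E\beta+e^{-cn}).
\]
If $s=\infty$ then $\beta=0$, and otherwise $E\beta\le C(\log n/n)^{s/2}$. As $M=n^{o(1)}$, this is the stated bias bound for $T$. Similarly, (\ref{bad}), (\ref{b2}) and (\ref{b3}) give $E|T-\theta|^2\le CM^2/n$. The reversed ordering is also uniform, so both bounds hold for $T'$ and hence for $\widetilde\theta$.

\medskip\noindent{\it Part (ii).} Fix $\theta$ and a regular $g\in\cG_\delta$. Write $Z_n=O^*(a_n)$ if $(E|Z_n|^k)^{1/k}\le a_nn^{o(1)}$ for every fixed $k$. By Lemma A.3 and (\ref{hoef}), the quantities $\zeta$, $\chi_{I_0}$ and $\chi_{I_2}$ are $O^*(n^{-1/2})$.

Apply (\ref{parts}) with $\varphi=P(w)$, noting that $uw^2=w(1-w)$. At the true errors, a summand of $\Gamma_q(P)$ then has expectation $\|wP-v_q\|_{g_q}^2-\|v_q\|_{g_q}^2$. The criterion $\Gamma_q(P)$ is a linear combination of the averages of $1\{q_i=q\}w_i^l$ for $l\le2J+1$, with coefficients of size $n^{o(1)}$. Replacing $w_i$ by $w(\varepsilon_i)$ changes each average by at most $CJ|\zeta|$. Thus (\ref{hoef}) gives
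\[
\sup_{P\in\cP_n}\bigl|\Gamma_q(P)-\pi_q(\|wP-v_q\|_{g_q}^2-\|v_q\|_{g_q}^2)\bigr|=O^*(n^{-1/2}),
\]
and consequently
\begin{equation}\label{delta}
\Delta^2\le\sum_q\inf_{P\in\cP_n}\|wP-v_q\|_{g_q}^2+O^*(n^{-1/2}).
\end{equation}
We have $\|wP-v_q\|_{g_q}^2=E[(1-w)\{P(w)-v_q/w\}^2]$. Polynomials are dense in $L^2$ of any finite measure on $[0,1]$, and $\cP_n$ increases to the set of all polynomials. So the deterministic term in (\ref{delta}) tends to zero, and $\Delta\to0$ in every $L^k$.

The matrix $G_i^*$ is linear in the coefficients of $\widehat P_{q_i}$. Apply (\ref{hoef}) to each monomial, and then use Lemmas A.1(c) and A.2(c). For $I=I_0$ and $I=I_2$ this gives
\[
|\nabla\Psi^*_I(0)+\bar K|\le C_g\Delta+O^*(n^{-1/2}).
\]
By (\ref{delta}), the right side is at most $c_g/2$ with probability $1-O(n^{-k})$ for every $k$. On that event $A^*$ is not truncated when $n$ is large, and off it $|A^*|\le J$. Therefore
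\[
A^*-\bar K^{-1}\to0,\qquad\nabla F(0)=\Id+A^*\nabla\Psi^*_{I_2}(0)\to0
\]
in every $L^k$. Since $s\ge2$, we also have $nM^2E\beta^2\to0$. It now follows from (\ref{b2}) and (\ref{b3}) that
\begin{equation}\label{lin}
nE\{|T-\theta-A^*\bar\Psi^*_{I_2}|^21_{\cA}\}\to0 .
\end{equation}

Let $\bar U=|I_2|^{-1}\sum_{i\in I_2}U_{*i}$. Given $\cH$, the difference $\bar\Psi^*_{I_2}-\bar U$ is an average of independent terms and has mean zero. In each term, first replace the coefficients at $t_0$ by those in (\ref{score}), and then replace $\widehat v_q$ by $v_q$. Summing the variances and using (\ref{centre}), we get
\[
nE(|\bar\Psi^*_{I_2}-\bar U|^2\mid\cH)\le C\{\Delta^2+M^2(|\zeta|+\chi_{I_2})\}.
\]
The right side tends to zero in every $L^k$, and $nE(|\bar U|^2\mid\cH)\le C_g$. Write
\[
A^*\bar\Psi^*_{I_2}-\bar K^{-1}\bar U=A^*(\bar\Psi^*_{I_2}-\bar U)+(A^*-\bar K^{-1})\bar U
\]
and condition on $\cH$. This difference is $o(n^{-1/2})$ in $L^2$. Together with (\ref{lin}) and (\ref{bad}), we obtain
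\[
nE|T-\theta-\bar K^{-1}\bar U|^2\to0 .
\]
The same holds for $T'$, with $\bar U$ computed from the first $\lfloor n/2\rfloor$ indices. The two halves are disjoint and omit at most one index. Averaging gives the expansion in (ii).

Finally, each $U_{*i}$ is a linear combination, with bounded coefficients, of the entries of $v_{q_i}(u_i)\varepsilon_i$ and $v_{q_i}(u_i)\varepsilon_i\varepsilon_i^\top-\Id$. These are square integrable and have finitely many distinct laws. Lindeberg's theorem gives asymptotic normality, and the $L^2$ expansion gives convergence of the second moments. \hfill$\Box$

\head{Proof of Theorem 3.2.} We use the polynomial dependence of expectations on mixing weights, as in Bickel and Lehmann (1969). Let $b$ denote the left side of the asserted inequality, and assume that it is finite. By averaging over any external randomization, we may assume that $T$ is nonrandomized.

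Fix any generator $g$ and $t\in\{\theta,\theta'\}$, and put $g_y=(1-y)g^0+yg$. Each product density whose factors come from $g^0$ or $g$ is dominated by a multiple of the joint density under $g_a$. Hence $T$ is integrable under $g$, and $E_{t,g_y}T-t_j$ is a polynomial in $y$ of degree at most $n$. It is bounded by $b$ on $[0,a]$, because $g_y\in\mathcal N$ there.

A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(x+\sqrt{x^2-1})^n$ at $x>1$ (Chebyshev's inequality; see Rivlin, 1990). Taking $x=2/a-1$ gives
\begin{equation}\label{cheb}
|E_{t,g}T-t_j|\le b\left(\frac{1+\sqrt{1-a}}{1-\sqrt{1-a}}\right)^n\qquad\text{for every }g .
\end{equation}
It remains to find generators for which $E_{\theta',g}T-E_{\theta,g}T$ is arbitrarily small.

First, $M_0=\sup_gE_{\theta,g}|T|$ is finite. Otherwise choose $g^{(k)}$ with $E_{\theta,g^{(k)}}|T|\ge k2^{kn}$. The generator $g=\sum_{k\ge1}2^{-k}g^{(k)}$ would then have $E_{\theta,g}|T|\ge k$ for all $k$, contradicting integrability.

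Now take the Student-type generators $g^\nu_q(u)\propto(1+u)^{-(q+\nu)/2}$, with $0<\nu\le1$. Write $\Sigma_i(\theta')=c_i\Sigma_i(\theta)$ and $d_i=\Lambda_i(\theta)\{\mu_i(\theta')-\mu_i(\theta)\}$. In terms of the errors at $\theta$, the likelihood ratio of $\theta'$ to $\theta$ is
\[
\prod_{i=1}^nc_i^{-q_i/2}\left(\frac{1+|\varepsilon_i|^2}{1+|\varepsilon_i-d_i|^2/c_i}\right)^{(q_i+\nu)/2}.
\]
It is bounded uniformly in $\nu$ and in the errors. Given $\eta>0$, it is within $\eta$ of $1$ whenever $\nu$ is small and all $|\varepsilon_i|$ exceed some $R$ that does not depend on $\nu$. Hence, with $C$ now allowed to depend on $n$, $\theta$ and $\theta'$,
\[
|E_{\theta',g^\nu}T-E_{\theta,g^\nu}T|\le\eta M_0+C\sum_iE_{\theta,g^\nu}\bigl(|T|\,1\{|\varepsilon_i|\le R\}\bigr).
\]
The normalizing constant of $g_q^\nu$ tends to zero with $\nu$. So $g_q^\nu\le o(1)\,g_q^1$ on $[0,R^2]$. Comparison with the generator $(g^\nu+g^1)/2$ bounds each expectation in the sum by $o(1)\,2^nM_0$.

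Let $\nu\to0$ and then $\eta\to0$. By (\ref{cheb}), $|\theta_j-\theta_j'|$ is at most twice the right side of (\ref{cheb}), which is the assertion. For the last statement, take $g^0$ concentrated on $\delta\le u\le1/\delta$ and $a=1-\delta$. Then $\mathcal N\subset\cG_\delta$. \hfill$\Box$

\head{Proof of Corollary 3.1.} Since $E\{x(\varepsilon)x(\varepsilon)^\top\}=(1-\bar w_q)\Id/q$ is known, we can centre each observation separately. In $Q$ and $\Psi_I$, replace $x^\top\widetilde Hx$ and $x^\top V^Ix$ by
\[
x^\top Hx-(1-\bar w_q)\,\tr H/q\qquad\text{and}\qquad x^\top Vx-(1-\bar w_q)\,\tr V/q ,
\]
respectively. Lemmas A.1 and A.2 then hold with $V^I=\widetilde V=V$ and $\chi_I=0$. The proof of Lemma A.3 holds with $\tau_q=0$, because the subtracted constant is exactly $\ell(0)$. These arguments use (A3) only with $\phi_q=1$. Setting $A^*=0$ in the proof of Theorem 3.1(i) gives (a).

For (b), also use $V_{ij}$ in $\Psi_I^*$, and subtract from each summand the known number $\tr V_{ij}\,E\{u\widehat v_q(u)\}/(2q)$. The expectation here is taken with $\widehat v_q$ held fixed. This restores $E(\bar\Psi^*_{I_2}\mid\cH)=0$ and does not affect derivatives in $z$ or conditional variances. With $\widetilde V=V$, expression (\ref{score}) is the ordinary score. Both parts of the proof of Theorem 3.1 then apply with $U(\theta)$ and $K(\theta)$. \hfill$\Box$

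\end{document}
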